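# THE NONPARAMETRIC AUTOREGRESSIVE BOOTSTRAP WITH A FIXED NUMBER OF NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask what the nonparametric autoregressive bootstrap imitates when it is built on a nearest neighbor estimator with a fixed number $N\ge2$ of neighbors, which is inconsistent. The model is of first order, its autoregression function is Lipschitz and satisfies a drift condition, and its innovations have all moments and a bounded, continuous, positive density. For sample size $T$, the residuals are smoothed with bandwidth $T^{-1/2}\le h\to0$. Unless the drift is strong, the estimator is set to zero where data are sparse. We show that the bootstrap process is geometrically absolutely regular. It converges to an autoregression with the correct autoregression function and the correct innovation variance, but with an explicitly modified innovation law. The bootstrap is consistent if and only if the innovations are normal. In that case, for $h\le T^{-1/4}$, it reproduces the stationary density at the rate $T^{-1/2+\delta}$ for every $\delta>0$. For smooth nonnormal innovation densities, the same bandwidths and $N\to\infty$ with $N\le T^{1/6}$, the error has exact order $1/N$.

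*Key words and phrases.* Bootstrap, nonparametric autoregression, nearest neighbors, overfitting, homogenization, geometric ergodicity.

## 1. INTRODUCTION

The autoregressive bootstrap simulates the model $X_t=m(X_{t-1})+\varepsilon_t$ with an estimate $\widehat m$ in place of $m$ and with innovations drawn from the smoothed residuals. Franke, Kreiss and Mammen (2002) justified it for kernel estimators. Franke, Kreiss, Mammen and Neumann (1998), cited below as FKMN, studied the bootstrap process itself. They showed that it mixes geometrically and that its stationary law approaches the true one. As $\widehat m$ they proposed an average over $N$ nearest neighbors, where $N$ grows like a power of the sample size. Later work, such as Politis and Wu (2023) and Wu (2026), extends the theory to prediction and to other estimators. All results on this bootstrap that we know of require $\widehat m$ to be consistent.

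Is this requirement necessary? For fixed $N$ two things go wrong. The estimator keeps an error of variance $\sigma^2/N$, where $\sigma^2=E\varepsilon_t^2$, and the residuals have variance only $(1-1/N)\sigma^2$. In regression with many parameters, the second defect is known to invalidate the residual bootstrap; see Bickel and Freedman (1983) and El Karoui and Purdom (2018).

In autoregression the two defects work against each other. The error of $\widehat m$ oscillates on the scale of the spacings of the data, and the bootstrap chain evaluates it at a new random point in every step. It therefore acts as additional innovation noise. We prove that, in the limit, the bootstrap replaces the two summands in

$$\varepsilon_1=\bar\varepsilon+(\varepsilon_1-\bar\varepsilon),\qquad \bar\varepsilon=N^{-1}(\varepsilon_1+\dots+\varepsilon_N),$$

by independent copies. This always preserves the variance, and it preserves the distribution exactly in the normal case. Under conditions (A3) and (A4) below, which include $2\le N\le T^{1/6}$, the bootstrap is thus consistent if and only if $N\to\infty$ or the innovations are normal. For small bandwidths and smooth innovation densities we also obtain rates. They are much faster than the order $N^{-1/2}$ of the error of $\widehat m$.

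Some ingredients have precedents in other settings. Kreiss, Paparoditis and Politis (2011) describe the linear sieve bootstrap by the "companion process" that it imitates, and we borrow this term. Averages of estimates based on a fixed number of neighbors can be accurate, as for the matching estimators of Abadie and Imbens (2006). The gain in rate from convolving two estimated distributions goes back to Frees (1994). Escanciano and Jacho-Chávez (2012) and Truquet (2019) exploit it with consistent regression estimates. Here the inconsistent estimate is iterated as a Markov chain, and the responses from which it is computed are also its design points.

Section 2 treats autoregressions with oscillating autoregression functions. Section 3 contains the results on the bootstrap, Section 4 gives applications, and Section 5 contains the proofs.

## 2. MARKOV CHAINS WITH OSCILLATING AUTOREGRESSION FUNCTIONS: CONDITIONS FOR MIXING AND HOMOGENIZATION

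Consider a sequence of Markov chains

$$X_{n,t}=m_n(X_{n,t-1})+e_{n,t},$$

where $m_n$ is measurable and nonrandom and the $e_{n,t}$ are i.i.d. with density $q_n$. Let $P_n$ be the transition kernel. For $w\in L^1$ we write $wP_n(y)=\int w(x)q_n(y-m_n(x))\,dx$.

We assume neither that $m_n$ converges pointwise nor that it satisfies a pointwise drift condition. Both requirements are replaced by averaged versions. Let $Z$ have the density $\omega(x)=(1+|x|)^{-3}$, and let $A_1,A_2,\dots$ be finite constants.

**(A1)** There are a measurable function $m$ with $|m(x)|\le D_1+D_2|x|$, $0\le D_2<1$, and a random variable $\alpha$, independent of $Z$ and with all moments finite, such that

- (i) $(Z,m_n(Z))\Rightarrow(Z,m(Z)+\alpha)$,
- (ii) $v_n(x)=(|m_n(x)|-D_1-D_2|x|)_+$ satisfies $\limsup_n Ev_n(Z)^k\le A_k$ for all $k$.

**(A2)** $\|q_n-q\|_1\to0$ for a bounded, continuous, positive density $q$, and $\limsup_n\int(1+|e|)^kq_n(e)^2\,de\le A_k$ for all $k$.

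Condition (A1)(i) is convergence in the sense of Young measures. The limiting chain will be the stationary solution of

$$\widetilde X_t=m(\widetilde X_{t-1})+\alpha_t+e_t,$$

where all $\alpha_t\sim\alpha$ and $e_t\sim q$ are independent. Its kernel is $\widetilde P$ and its stationary density is $\widetilde\pi$.

Let $\mathcal F$ be the linear span of all products $f_0(x_0)\cdots f_d(x_d)$, $d\ge0$, of measurable functions of at most polynomial growth. It contains polynomials and indicators of rectangles. For a stationary chain and $F\in\mathcal F$, put $EF=EF(X_0,\dots,X_d)$ and

$$S_T(F)=T^{-1/2}\sum_{t=0}^{T-d}\{F(X_t,\dots,X_{t+d})-EF\},\qquad \tau^2(F)=\lim_{T\to\infty}\operatorname{var}S_T(F).$$

An index $n$, a tilde or a star indicates which chain is meant.

**Theorem 2.1.** *Assume (A1) and (A2).*

*(i) For large $n$ there is a unique stationary density $\pi_n$. The transition probabilities and the coefficients of absolute regularity satisfy*

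$$\|P_n^t(x,\cdot)-\pi_n\|_1\le C(1+|m_n(x)|)\rho^t,\qquad \beta_n(t)\le C\rho^t. \tag{2.1}$$

*Here $C<\infty$ and $\rho<1$ depend only on $D_1$, $D_2$, the $A_k$ and lower bounds for $q$ on compact sets.*

*(ii) $\|wP_n-w\widetilde P\|_1\to0$ for every $w\in L^1$, and $\|\pi_n-\widetilde\pi\|_1\to0$.*

*(iii) For $F\in\mathcal F$ and $T_n\to\infty$, we have $E_nF\to\widetilde EF$, $\tau_n^2(F)\to\widetilde\tau^2(F)$ and $S_{n,T_n}(F)\Rightarrow\mathcal N(0,\widetilde\tau^2(F))$.*

## 3. THE BOOTSTRAP WITH FEW NEIGHBORS

We observe $X_0,\dots,X_T$ from the stationary solution of $X_t=m(X_{t-1})+\varepsilon_t$. Its kernel is $P$, and $\pi$ denotes its stationary law as well as the density of that law.

**(A3)**

- (i) $m$ is Lipschitz, and $|m(x)|\le C_1+C_2|x|$ with $0\le C_2<1$.
- (ii) The $\varepsilon_t$ are i.i.d. with mean $0$, variance $\sigma^2$ and all moments finite. Their density $p$ is bounded, continuous and positive.

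### 3.1. Estimators of $m$ and $p$

We call $X_0,\dots,X_{T-1}$ the design points. Let $s_1(x),s_2(x),\dots$ list their indices by increasing distance from $x$, with ties broken by index, and let $R(x)=|X_{s_N(x)}-x|$. For nonrandom weights $a,b\in\mathbb R^N$ define

$$\widehat m(x)=\mathbf 1\{R(x)\le R_0\}\sum_{j=1}^Na_jX_{s_j(x)+1},\qquad \widehat\varepsilon_{t+1}=\sum_{j=1}^Nb_jX_{s_j(X_t)+1},$$

$$\widehat p(e)=\frac1{Th}\sum_{t=1}^TK\Big(\frac{e-\widehat\varepsilon_t}{h}\Big).$$

The *standard weights* are $a_j=1/N$ and $b_j=\mathbf 1\{j=1\}-1/N$. With these weights and $R_0=\infty$ we obtain exactly the estimators in Section 3.2 of FKMN. A finite $R_0$ only prevents extrapolation from distant neighbors. The quantities $N,a,b,h$ may depend on $T$.

**(A4)**

- (i) $2\le N\le T^{1/6}$, $\sum a_j=1$ and $\sum b_j=0$. For a constant $C_3$, we have $0\le a_j\le C_3/N$, $\sum|b_j|\le C_3$ and $|b_1|\ge1/C_3$.
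- (ii) $K$ is a symmetric, twice continuously differentiable density with compact support, and $T^{-1/2}\le h\to0$.
- (iii) $R_0\in(0,\infty]$ is fixed, and it is finite if $C_2\ge1/2$.

With an independent copy $(\varepsilon_j')$ of the innovations, put

$$\alpha_T=\sum_{j=1}^N a_j\varepsilon_j,\qquad \zeta_T=\sum_{j=1}^N b_j\varepsilon_j',\qquad \eta_T=\alpha_T+\zeta_T.$$

Let $\phi_a$ and $\phi_b$ be the characteristic functions of $\alpha_T$ and $\zeta_T$. Throughout, $\delta>0$ is arbitrarily small, and constants may depend on it. The next lemma says that the values of $\widehat m-m$ are distributed like $\alpha_T$ and the residuals like $\zeta_T$.

**Lemma 3.1.** *Assume (A3) and (A4). For a nonrandom function $w$ with $|w|\le\pi$, let*

$$\Delta_1(\xi)=\int w(x)\big\{e^{i\xi\widehat m(x)}-e^{i\xi m(x)}\phi_a(\xi)\big\}dx,\qquad \Delta_2(\xi)=\frac1T\sum_{t=1}^Te^{i\xi\widehat\varepsilon_t}-\phi_b(\xi).$$

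*Then, uniformly in $w$ and $\xi$,*

$$\big(E|\Delta_j(\xi)|^4\big)^{1/4}\le CNT^{-1/2+\delta}\big(1+|\xi|T^{-1/2}\big),\qquad j=1,2.$$

### 3.2. Mixing and the limit of the bootstrap process

Given the data, the bootstrap process is the stationary solution of

$$X_t^*=\widehat m(X^*_{t-1})+\varepsilon_t^*,\qquad \varepsilon^*_t\text{ i.i.d. with density }\widehat p.$$

Its kernel is $P^*$.

**Theorem 3.1.** *Assume (A3) and (A4). There are nonrandom $C<\infty$ and $\rho<1$ such that, with probability tending to one, $P^*$ has a unique stationary density $\pi^*$ and*

$$\|P^{*t}(x,\cdot)-\pi^*\|_1\le C(1+|\widehat m(x)|)\rho^t,\qquad\beta^*(t)\le C\rho^t\qquad\text{for all }x,t.$$

Suppose now that $\eta_T\Rightarrow\eta$, which is automatic if the weights do not depend on $T$. The *companion process* is the stationary solution of

$$\widetilde X_t=m(\widetilde X_{t-1})+\widetilde\varepsilon_t,\qquad\widetilde\varepsilon_t\text{ i.i.d. with the law of }\eta.$$

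**Theorem 3.2.** *Assume (A3), (A4) and $\eta_T\Rightarrow\eta$. Then $\|\pi^*-\widetilde\pi\|_1\to0$ in probability. For every $F\in\mathcal F$, also in probability,*

$$E^*F\to\widetilde EF,\qquad\tau_*^2(F)\to\widetilde\tau^2(F),\qquad\mathcal L^*(S^*_T(F))\Rightarrow\mathcal N(0,\widetilde\tau^2(F)).$$

We call the bootstrap *consistent* if these conclusions hold with the original process in place of the companion process. Let $\|a\|$ denote the Euclidean norm.

**Corollary 3.1.** *Assume (A3) and (A4).*

*(i) With weights that do not depend on $T$, the bootstrap is consistent if and only if $\varepsilon_t$ is normal and $\|a\|^2+\|b\|^2=1$.*

*(ii) With standard weights, it is consistent if and only if $\varepsilon_t$ is normal or $N\to\infty$.*

*In the inconsistent cases, $\pi^*$ does not even converge weakly to $\pi$ in probability.*

**Remark 1.** Take normal innovations, standard weights and fixed $N$. Then $\widehat p$ tends to the $\mathcal N(0,(1-1/N)\sigma^2)$ density, so $\inf_x\|P^*(x,\cdot)-P(x,\cdot)\|_1$ stays away from zero. The bootstrap is consistent although every one of its transition laws is wrong. The decoupling argument of FKMN keeps the two chains equal for many steps and therefore cannot apply.

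### 3.3. Accuracy

Theorem 3.2 of FKMN bounds the error of the stationary law by an unspecified negative power of $T$. For few neighbors we can be precise.

**Theorem 3.3.** *Assume (A3) and (A4), with standard weights and $h\le T^{-1/4}$.*

*(i) If $\varepsilon_t$ is normal, then for every $F\in\mathcal F$,*

$$\|\pi^*-\pi\|_1+|E^*F-EF|+|\tau_*^2(F)-\tau^2(F)|=O_P\big(N^{3/2}T^{-1/2+\delta}\big).$$

*(ii) Let $N\to\infty$. Suppose that $p$ has three continuous derivatives, and that $p$ and these derivatives decrease faster than every power. Put*

$$Lp(x)=(xp(x))'+\sigma^2p''(x),\qquad g(x)=E\,Lp(x-m(X_0)),\qquad\pi_1=\sum_{t\ge0}gP^t.$$

*Then $\|N(\pi^*-\pi)-\pi_1\|_1\to0$ in probability. Moreover, $\pi_1=0$ if and only if $\varepsilon_t$ is normal.*

For normal innovations, two neighbors thus give the parametric rate up to a factor $T^\delta$, although $m$ is only Lipschitz. The operator $L$ is the forward operator of the Ornstein–Uhlenbeck process with stationary variance $\sigma^2$. To first order, overfitting moves the innovation law towards the normal law along this flow for a time $1/N$.

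**Remark 2.** We do not claim that the exponent $1/6$ in (A4) is optimal. Our results do not cover unsmoothed residuals, the case $N=1$, in which the residuals vanish, or the supremum-type statistics of FKMN.

## 4. APPLICATION TO THE CHOICE OF RESIDUALS AND TO PARAMETRIC INFERENCE

In this section the weights do not depend on $T$.

### 4.1. Corrections of the residuals

The companion innovations have variance $(\|a\|^2+\|b\|^2)\sigma^2$. The shrinkage of residuals is often corrected by rescaling. For prediction, Pan and Politis (2016) use leave-one-out residuals. If the aim is to imitate the process, such corrections count the estimation error twice. For the average over $N$ neighbors we obtain the following values.

| Source of the bootstrap innovations | Companion innovation variance |
|---|---|
| ordinary residuals | $\sigma^2$ |
| residuals multiplied by $\sqrt{N/(N-1)}$ | $(1+1/N)\sigma^2$ |
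| leave-one-out residuals | $(1+2/N)\sigma^2$ |
| the true density $p$ | $(1+1/N)\sigma^2$ |

The third line uses $N+1$ weights, with $a_{N+1}=0$ and $b=(1,-1/N,\dots,-1/N)$. The fourth follows from the proof of Theorem 3.2 with $p$ in place of $\widehat p$. Hence, for normal data, using the true innovation density destroys consistency.

For ordinary residuals from a weighted estimator we have $b_j=\mathbf 1\{j=1\}-a_j$. The variance factor is then $1+2\sum_ja_j(a_j-a_1)$. Among weights $a_1\ge\dots\ge a_N>0$, it equals one only for the equal weights chosen by FKMN.

### 4.2. Least squares estimation

As in Section 4.2 of FKMN, we fit the possibly misspecified function $\theta m_o$ by

$$\widehat\theta=\sum_tX_tm_o(X_{t-1})\Big/\sum_tm_o(X_{t-1})^2,\qquad\text{with target}\quad\theta=\frac{EX_1m_o(X_0)}{Em_o(X_0)^2}.$$

Here $m_o$ is measurable, of polynomial growth and not almost everywhere zero. Define $\widehat\theta^*$, $\theta^*$ and $\widetilde\theta$ in the same way.

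**Corollary 4.1.** *Assume (A3) and (A4), with fixed weights. Then, in probability,*

$$\mathcal L^*\big(\sqrt T(\widehat\theta^*-\theta^*)\big)\Rightarrow\mathcal N\Big(0,\ \widetilde\tau^2(F)\big/\big(Em_o(\widetilde X_0)^2\big)^2\Big),$$

*where $F(x_0,x_1)=(x_1-\widetilde\theta m_o(x_0))m_o(x_0)$. This is also the limit law of $\sqrt T(\widehat\theta-\theta)$ in each of the following cases:*

*(a) the innovations are normal and the weights are standard;*

*(b) $m(x)=\theta x$ and $m_o(x)=x$.*

Other statistics do detect nonnormality. For $N=2$ and standard weights, $\eta$ has the law of $(\varepsilon_1+\varepsilon_2+\varepsilon_3-\varepsilon_4)/2$. The bootstrap then divides both the skewness and the excess kurtosis of the innovations by four.

## 5. PROOFS

We begin with a coupling form of Harris' theorem. The argument is that of Hairer and Mattingly (2011).

**Lemma 5.1.** *Let $(Y_t,Y_t')$ be a Markovian coupling of two chains with kernel $Q$ that stay together once they meet. Let $W\ge1$ satisfy $QW\le\vartheta W+A$ with $0\le\vartheta<1$. Suppose that the chains meet in one step with probability at least $\gamma>0$ whenever $W(y)+W(y')\le M=4A/(1-\vartheta)$. Then*

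$$P(Y_t\neq Y'_t\mid Y_0=y,Y_0'=y')\le C\{W(y)+W(y')\}\rho^t,$$

*where $C$ and $\rho<1$ depend only on $\vartheta,A,\gamma$.*

*Proof.* Put $S=W(y)+W(y')$, $B=2M/\gamma$ and $H=\mathbf 1\{y\ne y'\}(B+S)$. Let $y\neq y'$. If $S\le M$, the expected value of $H$ after one step is at most $(1-\gamma)B+M\le(1-\gamma/2)H$. If $S>M$, it is at most

$$B+\tfrac{1+\vartheta}2S\le\frac{B+(1+\vartheta)M/2}{B+M}\,H.$$

Iterating these bounds proves the lemma. $\square$

In particular, $\|Q^{t+1}(y,\cdot)-Q^t(y,\cdot)\|_1\le CW(y)\rho^t$. So $Q$ has a unique stationary law, and $Q^t(y,\cdot)$ approaches it with error at most $CW(y)\rho^t$.

**Proof of Theorem 2.1.**

*(i) Drift and mixing.* We use the function $W=1+|m_n|$. For $k\ge2$ and large $n$, the Cauchy–Schwarz inequality gives

$$\int v_n(y+e)^kq_n(e)\,de\le\big(Ev_n(Z)^{2k}\big)^{1/2}\Big(\int(1+|y+e|)^3q_n(e)^2de\Big)^{1/2}\le C_k(1+|y|)^{3/2}.$$

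By (A2), each moment of $q_n$ is bounded for large $n$. Minkowski's inequality with $y=m_n(x)$ now yields $(P_nW^k)^{1/k}\le D_2W+C_kW^{3/4}$. By Jensen's inequality this also holds for $k=1$. Therefore

$$P_nW^k\le\tfrac{1+D_2}2W^k+C_k,\qquad k\ge1. \tag{5.1}$$

For $|y|,|y'|\le M$ we have

$$\int q_n(z-y)\wedge q_n(z-y')\,dz\ge\inf_{|e|\le M+1}q(e)-2\|q_n-q\|_1.$$

Lemma 5.1, with maximal coupling in each step, gives the first bound in (2.1). By (5.1) and Theorem 14.3.7 of Meyn and Tweedie (1993), $\int W^k\pi_n\le C_k$. Hence each moment of $\pi_n$ is bounded for large $n$. The second bound in (2.1) follows from the formula of Davydov (1973),

$$\beta_n(t)=\tfrac12\int\|P_n^t(x,\cdot)-\pi_n\|_1\,\pi_n(x)\,dx.$$

The same argument, with $v_n=0$, applies to $\widetilde P$. Thus $\widetilde\pi$ exists and has all moments. It is bounded by $\|q\|_\infty$.

*(ii) Convergence of the kernels.* It suffices to consider a probability density $w$. Approximate $w/\omega$ in $L^1(\omega)$ by bounded continuous functions. Then (A1)(i) shows that the image $\nu_n$ of $w$ under $m_n$ converges weakly to the law $\nu$ of $m(Y)+\alpha$, where $Y\sim w$ is independent of $\alpha$. Hence $\nu_n*q\to\nu*q$ pointwise, and in $L^1$ by Scheffé's lemma. Since $wP_n=\nu_n*q_n$ and $w\widetilde P=\nu*q$, the first assertion follows from (A2).

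Next,

$$\|\pi_n-\widetilde\pi\|_1\le C\rho^t\int(1+|m_n|)\widetilde\pi+t\,\|\widetilde\pi P_n-\widetilde\pi\|_1. \tag{5.2}$$

The integral is bounded, because $(\int v_n\widetilde\pi)^2\le Ev_n(Z)^2\int\widetilde\pi^2/\omega$. Let $n\to\infty$ and then $t\to\infty$.

*(iii) Means and the central limit theorem.* For a product $F$ with bounded factors, put

$$w_{n,0}=\pi_nf_0,\qquad w_{n,t}=(w_{n,t-1}P_n)f_t. \tag{5.3}$$

Then $E_nF=\int w_{n,d}$. Markov kernels are contractions on $L^1$, so (ii) and induction give $E_nF\to\widetilde EF$. Truncation and the moment bounds extend this to $\mathcal F$.

Since $\mathcal F$ is closed under shifts and products, all autocovariances of $F$ converge. By (2.1), the moment bounds and the covariance inequality for mixing sequences, they are dominated by a geometric sequence. Hence $\tau_n^2(F)$ and $\operatorname{var}S_{n,T_n}(F)$ tend to $\widetilde\tau^2(F)$.

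If this limit is zero, we are done. Otherwise we apply Theorem A.1 of Politis, Romano and Wolf (1997). It gives asymptotic normality for rowwise stationary arrays with bounded fourth moments, uniformly geometric mixing coefficients and a positive limiting variance. $\square$

From now on we assume (A3) and (A4). A quantity is called *negligible* if it is $O(T^{-\lambda})$ for every $\lambda$. We put $r=\lceil\log^2T\rceil$.

We represent the data by the splitting construction of Nummelin (1978). Take $W(x)=1+|x|$ and the corresponding $M$ from Lemma 5.1. For $|x|\le M$, the transition density is at least some $\gamma>0$ on $[0,1]$. We can therefore write

$$X_t=\Phi(X_{t-1},U_t),$$

where the inputs $U_t$ are i.i.d. and, with probability $\gamma$, the map $\Phi(\cdot,U_t)$ is constant on $[-M,M]$. By Lemma 5.1, two chains that start at $x$ and $x'$ and use the same inputs differ after $r$ steps with probability at most

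$$C(1+|x|+|x'|)\rho^r. \tag{5.4}$$

Also, $\|P^t(x,\cdot)-\pi\|_1\le C(1+|x|)\rho^t$, and the data are geometrically absolutely regular. The density $\pi$ is continuous and positive and has all moments.

**Lemma 5.2.** *(i) Let $\Omega_T$ be the event that $\max_{t\le T}|X_t|\le T^\delta$ and that every interval of $\pi$-mass at least $T^{\delta-1}$ contains a design point. Then $P(\Omega_T^c)$ is negligible.*

*(ii) The function $\bar e(x)=\sum_ja_j\varepsilon_{s_j(x)+1}$ satisfies $E|\bar e(x)|^k\le C_k(1+|x|)$ for all $x$ and $k\ge1$.*

*Proof.* For an interval $J$, let $\mu(J)=E(1+|X_0|\mid X_0\in J)$. The number of visits to $J$ in $T'$ consecutive steps has variance at most $CT'\pi(J)\mu(J)$. Within a given quarter of the sample, choose $l$ stretches whose lengths and mutual distances are proportional to $T$. Chebyshev's inequality in each stretch and absolute regularity give

$$P\big(\text{the quarter has fewer than }c_lT\pi(J)\text{ points in }J\big)\le\Big(\frac{C_l\,\mu(J)}{T\pi(J)}\Big)^l+\text{a negligible term}. \tag{5.5}$$

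(i) The bound on the maximum follows from the moments. Divide the line into $\lceil2T^{1-\delta}\rceil$ intervals of equal mass. Each has $\mu(J)\le CT^{\delta/2}$, again by the moments. Apply (5.5) with large $l$ and sum over the intervals.

(ii) By Jensen's inequality and (A4),

$$|\bar e(x)|^k\le\frac{C_3}N\sum_{s<T}\mathbf 1\{|X_s-x|\le R(x)\}\,|\varepsilon_{s+1}|^k.$$

For a given $s$, take the first quarter of the design points if $s\ge T/2$, and the last quarter otherwise. Let $\widehat J$ be the smallest closed interval centered at $x$ that contains $N$ points of this quarter. The indicator is at most $\mathbf 1\{X_s\in\widehat J\}$. By absolute regularity, the $s$-th summand has expectation at most $E|\varepsilon_1|^k\,E\pi(\widehat J)$ plus a negligible term.

Every interval $J$ centered at $x$ has $\mu(J)\le C(1+|x|)$. Indeed, either its radius is at most $|x|+1$ or it contains $[-1,1]$. Thus (5.5) with $l=2$ gives, up to a negligible term,

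$$P(\pi(\widehat J)>z)\le C(1+|x|)^2(Tz)^{-2}\qquad\text{for }z\ge CN/T.$$

Integration yields $E\pi(\widehat J)\le C(N+|x|)/T$, which proves (ii). $\square$

**Proof of Lemma 3.1.** As $\delta$ is arbitrary, it suffices to obtain the bound with a fixed multiple of $\delta$ in the exponent.

*(i) Fluctuations.* Let $G$ be a function of the independent variables $X_0,U_1,\dots,U_T$. Let $G^{(t)}$ be its value when the $t$-th of these is replaced by an independent copy. Burkholder's and Minkowski's inequalities, applied to the Doob martingale, give the Efron–Stein type bound

$$\|G-EG\|_{L^4}^2\le C\sum_t\|G-G^{(t)}\|_{L^4}^2.$$

By (5.4), outside an event of negligible probability, one replacement changes at most $r+2$ pairs $(X_s,X_{s+1})$. The value $\widehat m(x)$, or the residual at a design point $x$, can change only if one of these pairs belongs to the $N$ neighbors of $x$ in the old or in the new sample.

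The points $x$ that have $X_s$ among their neighbors lie in an interval with at most $2N+1$ design points. On $\Omega_T$, this interval has $\pi$-mass at most $(2N+2)T^{\delta-1}$. So both $\Delta_1$ and $\Delta_2$ change by at most $CrNT^{\delta-1}$. As they are bounded by $2$, we obtain

$$\|\Delta_j-E\Delta_j\|_{L^4}\le CrNT^{\delta-1/2}. \tag{5.6}$$

*(ii) Nonrandom neighborhoods.* Let $\Pi$ be the distribution function of $\pi$, and define

$$u=NT^{\delta-1},\qquad I(x)=\{y:|\Pi(y)-\Pi(x)|\le u\},\qquad\ell(x)=\min\{1,|I(x)|\}.$$

On $\Omega_T$, the $N$ neighbors of any $x$ lie in $I(x)$. Note that $y\in I(x)$ if and only if $x\in I(y)$. Hence Fubini's theorem gives

$$E\ell(X_0)\le P(|X_0|>T^\delta)+\int_{|y|\le T^\delta+1}\pi(I(y))\,dy\le CuT^\delta. \tag{5.7}$$

We treat both expectations by means of a random center $V$ and a set $\mathcal W$ of protected times.

- For $\Delta_1$, let $V\sim\pi$ be independent of everything else, and let $\mathcal W=\emptyset$. The expectation of $\int we^{i\xi\widehat m}$ equals $E[(w/\pi)(V)e^{i\xi\widehat m(V)}]$.
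- For the residual $\widehat\varepsilon_{t+1}$ with $t\ge r$, let $\mathcal W=\{t-r+1,\dots,t\}$. Let $V$ be the state reached from $0$ with the inputs $U_s$, $s\in\mathcal W$. By (5.4), $V=X_t$ except with negligible probability.

The residuals with $t<r$ contribute at most $2r/T$ to $\Delta_2$.

*(iii) Separating the responses from the design.* Let $(U_s')$ be an independent copy of the inputs. Starting from the same stationary initial value, construct two chains. The chain $Y$ always uses $U_s$. The chain $X$ uses $U_s'$ if $X_{s-1}\in I(V)$ and $s\notin\mathcal W$, and it uses $U_s$ otherwise.

Given $V$ and the inputs in $\mathcal W$, this choice depends only on the past. The inputs that $X$ uses outside $\mathcal W$ are therefore again i.i.d. Consequently, $(X,V)$ and $(Y,V)$ both have the law of the data together with the center. Moreover, $(U_s')$ is independent of $(Y,V)$.

A *double visit* is a pair of times $s<s'\le s+r+1$, $s'<T$, at both of which a chain lies in $I(V)$. All multistep transition densities are bounded by $\|p\|_\infty$. If $V$ is independent of the chain, a double visit thus occurs with probability at most

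$$CrTu\,E\ell(X_0). \tag{5.8}$$

The same bound holds for the center $V=X_t$, up to a negligible term. For pairs with both times farther than $r$ from $t$, this follows from absolute regularity. Every other pair contains a time $s\ne t$ with $|s-t|\le r+1$. Conditioning on the earlier of $X_s$ and $X_t$ and using the symmetry of $I$, we get $P(X_s\in I(X_t))\le CE\ell(X_0)$. There are at most $2r+2$ such times, and $Tu\ge1$.

By (5.4), the following also holds except with negligible probability. For every $s<T$, the chains started from $\Phi(Y_s,U_{s+1})$ and $\Phi(Y_s,U'_{s+1})$ and driven by $U_{s+2},U_{s+3},\dots$ meet within $r$ steps.

Exclude all these exceptional events and double visits of either chain, and let $\Omega_T$ hold for both chains. We claim that $X$ and $Y$ visit $I(V)$ at the same times and at the same points. They agree up to the first visit, say at time $s$. We have $s+1\notin\mathcal W$, since otherwise $(s,t)$ would be a double visit. Hence $X_{s+1}=\Phi(Y_s,U'_{s+1})$. Neither chain returns to $I(V)$ within $r+1$ steps, and by then they agree again. The claim follows by induction over the visits.

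The neighbors of $V$ therefore have the same indices in both samples. If $s_1,\dots,s_N$ denote these indices as computed from $Y$, then

$$X_{s_j+1}=\Phi(Y_{s_j},U'_{s_j+1}),\qquad j=1,\dots,N. \tag{5.9}$$

*(iv) Expectations.* The right-hand sides of (5.9) are defined on the whole probability space. Given $(Y,V)$, they have exactly the joint law of $m(Y_{s_j})+\varepsilon_j$ with i.i.d. $\varepsilon_j$. On $\Omega_T$, the Lipschitz property and (A4) give

$$\Big|\sum_ja_jm(Y_{s_j})-m(V)\Big|+\Big|\sum_jb_jm(Y_{s_j})\Big|\le C|I(V)|.$$

Omitting these shifts changes the characteristic functions by at most $C(1+|\xi|)\ell(V)$. The cut-off in $\widehat m(V)$ can act only if $|I(V)|>R_0$, which has probability at most $CE\ell(V)$. With (5.7) and (5.8) we obtain

$$|E\Delta_j(\xi)|\le C(rTu+|\xi|)\,uT^\delta\le CT^{4\delta}(N+|\xi|)N/T.$$

Since $N\le T^{1/2}$, this bound and (5.6) prove the lemma. $\square$

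**Proof of Theorems 3.1 and 3.2.** We show that every subsequence has a further subsequence along which $(\widehat m,\widehat p)$ satisfies (A1) and (A2) almost surely. The constants will not depend on the subsequence. Both theorems then follow from Theorem 2.1.

*(i) Limits of the noise.* All moments of $\alpha_T$ and of $\zeta_T'=\sum_{j\ge2}b_j\varepsilon_j'$ are bounded. We may therefore assume that $\alpha_T\Rightarrow\alpha$, that $\zeta_T'$ converges in law, and that $b_1$ converges. The density of $\zeta_T$ is

$$q_T(e)=|b_1|^{-1}Ep\big((e-\zeta_T')/b_1\big).$$

It converges pointwise, hence in $L^1$, to a bounded continuous density $q$. On each compact set, the $q_T$ have a positive lower bound that does not depend on $T$. If $\eta_T\Rightarrow\eta$, then $\eta$ has the law $\mathcal L(\alpha)*q$.

*(ii) Condition (A2).* Let $\kappa$ be the characteristic function of $K$, and put $K_h=h^{-1}K(\cdot/h)$. Since $T^{-1/2}\le h$, Lemma 3.1 and Plancherel's identity give

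$$E\|\widehat p-K_h*q_T\|_2^2\le CN^2T^{2\delta-1}\int(1+|h\xi|)^2|\kappa(h\xi)|^2d\xi\le CT^{2\delta-1/6}.$$

On $\Omega_T$, the support of $\widehat p$ lies in $[-CT^\delta,CT^\delta]$. For nonnegative functions $f,f'$ with equal integrals,

$$\|f-f'\|_1=2\int(f-f')_+\le2|\operatorname{supp}f|^{1/2}\|f-f'\|_2. \tag{5.10}$$

Hence $\|\widehat p-q\|_1\to0$ in probability.

The densities $K_h*q_T$ are uniformly bounded and have bounded moments. Choosing $\delta$ small in relation to $k$, we also get $\int(1+|e|)^k\widehat p^2\le C_k+o_P(1)$. A diagonal subsequence makes these statements hold almost surely.

*(iii) Condition (A1)(i).* Every integrable function can be approximated in $L^1$ by functions bounded by a multiple of $\pi$. We apply this to $\omega(x)e^{i\xi'x}$. By Lemma 3.1, the conditional characteristic function of $(Z,\widehat m(Z))$ given the data converges in probability, at each point, to that of $(Z,m(Z)+\alpha)$.

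Integrate the absolute difference against a normal density on $\mathbb R^2$. The integral tends to zero in mean, and hence almost surely along a subsequence. This implies the required weak convergence.

*(iv) Condition (A1)(ii).* If $R_0<\infty$, the neighbors used in $\widehat m(x)$ satisfy $|X_s|\le|x|+R_0$. We then take $D_1=C_1+R_0$ and $D_2=C_2$. If $R_0=\infty$, they satisfy $|X_s|\le2|x|+R(0)$, and $R(0)\le1$ on $\Omega_T$ for large $T$. We then take $D_1=C_1+1$ and $D_2=2C_2<1$.

In both cases $\widehat v(x)=(|\widehat m(x)|-D_1-D_2|x|)_+\le|\bar e(x)|$ on $\Omega_T$. By step (iii), for every $B$,

$$\limsup\int(\widehat v^k\wedge B)\,\omega\le E|\alpha|^k\le E|\varepsilon_1|^k.$$

On $\Omega_T$, the remainder $\int(\widehat v^k-B)_+\,\omega$ is at most $B^{-1}\int|\bar e|^{2k}\omega$. By Lemma 5.2, this has expectation at most $C_k/B$. As $B$ is arbitrary, $\int\widehat v^k\omega\le E|\varepsilon_1|^k+o_P(1)$. A last diagonal subsequence completes the proof. $\square$

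**Proof of Corollary 3.1.** (i) For normal innovations and $\|a\|^2+\|b\|^2=1$, the variable $\eta$ has the law of $\varepsilon_1$, and Theorem 3.2 gives consistency.

Conversely, suppose that $\pi^*\Rightarrow\pi$ in probability. Then $\widetilde\pi=\pi$, so $m(X_0)+\eta$ and $m(X_0)+\varepsilon_1$, each with independent summands, have the same law. We compare cumulants, as in the classical characterization of Marcinkiewicz (1939). The cumulants $c_k$ of $\varepsilon_1$ satisfy

$$c_k\Big(\sum_ja_j^k+\sum_jb_j^k-1\Big)=0.$$

The case $k=2$ gives $\|a\|^2+\|b\|^2=1$. At least two weights are nonzero, so all have modulus less than one. The bracket is therefore nonzero for $k\ge3$. Thus $\varepsilon_1$ has the moments of a normal law and is normal.

(ii) Standard weights satisfy $\|a\|^2+\|b\|^2=1$, and $\eta_T\Rightarrow\varepsilon_1$ if $N\to\infty$. This proves sufficiency. If $N\not\to\infty$, then $N$ is constant along a subsequence, and the argument for (i) applies. $\square$

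**Proof of Theorem 3.3.**

*(i) The error of one step.* Let $\widetilde P_T$ be the kernel of the autoregression with function $m$ and innovations distributed as $\eta_T$. For $0\le w\le\pi$, put $\psi(\xi)=\int we^{i\xi m}$ and $\kappa_h(\xi)=\kappa(h\xi)$. The Fourier transform of $wP^*-w\widetilde P_T$ is

$$\psi\phi_a\phi_b(\kappa_h-1)+\Delta_1\phi_b\kappa_h+\psi\phi_a\Delta_2\kappa_h+\Delta_1\Delta_2\kappa_h.$$

In both parts of the theorem $p,p''\in L^2$, so $\int(1+\xi^4)|\phi_b|^2\le C$. Since $\max a_j\ge1/N$, we have $\int|\phi_a|^2\le CN$. Also, $(1+|\xi|)|\kappa(\xi)|$ is bounded, and $(1+|\xi|)^2\kappa(\xi)$ is square integrable.

Put $\epsilon_T=NT^{\delta-1/2}$. By Lemma 3.1, the expected $L^2$ norms of the four terms are at most constant multiples of

$$h^2,\qquad\epsilon_T,\qquad N^{1/2}\epsilon_T,\qquad\epsilon_T^2h^{-1/2}.$$

We have $h^2\le T^{-1/2}$ and $\epsilon_Th^{-1/2}\le1$. On $\Omega_T$, the function $wP^*$ is supported in $[-CT^\delta,CT^\delta]$. We apply (5.10), split a general real $w$ into its positive and negative parts, and rename $\delta$. This gives

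$$\sup_{|w|\le\pi}E\|wP^*-w\widetilde P_T\|_1\le CN^{3/2}T^{\delta-1/2}. \tag{5.11}$$

*(ii) Normal innovations.* Here $\widetilde P_T=P$. We use (5.2) for the bootstrap chain with $t=r$. Theorem 3.1, the bound $|\widehat m|\le T^\delta$ on $\Omega_T$ and (5.11) give the rate for $\|\pi^*-\pi\|_1$.

Let $G=\prod_{t=0}^lf_t(x_t)$ with $|f_t|\le1$. Define $w_t$ as in (5.3), using $\pi$ and $P$. These functions are nonrandom and satisfy $|w_t|\le\pi$. Telescoping gives

$$|E^*G-EG|\le\|\pi^*-\pi\|_1+\sum_{t<l}\|w_tP^*-w_tP\|_1. \tag{5.12}$$

For $F\in\mathcal F$, set all factors to zero outside $[-T^{2\delta},T^{2\delta}]$. On $\Omega_T$ this does not affect the bootstrap values. It changes the true mean, and the true autocovariances up to lag $r$, by negligible amounts.

The truncated $F$, and its product with any shift of itself, is a sum of a bounded number of products $G$ with coefficients $O(T^{C\delta})$. We apply (5.11) and (5.12) to the mean and to the autocovariances up to lag $r$. This involves $O(r^2)$ one-step errors. By mixing, the autocovariances at larger lags have a negligible sum for both processes. This proves part (i) of the theorem.

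*(iii) Expansion of the innovation density.* For standard weights, $\eta_T=(1-1/N)\varepsilon_1'+\chi$, where $\chi$ is centered and independent of $\varepsilon_1'$. We have $E\chi^2=(2N-1)\sigma^2/N^2$, and $E|\chi|^k=O(N^{-k/2})$ for $k\ge2$. With $c=N/(N-1)$, the density of $\eta_T$ is $cEp(c(x-\chi))$. Taylor's formula, first in $\chi$ and then in $c$, shows that this density equals

$$p(x)+N^{-1}Lp(x)+O\big(N^{-3/2}(1+|x|)^{-5}\big).$$

Convolution with the law of $m(X_0)$, which has all moments, preserves the form of the remainder. Hence $g_T=N(\pi P^*-\pi)$ satisfies

$$g_T=g+O\big(N^{-1/2}(1+|x|)^{-5}\big)+N(\pi P^*-\pi\widetilde P_T).$$

By (5.11) and $N\le T^{1/6}$, the last term has $L^1$ norm $O_P(T^{\delta-1/12})$. Thus $\|g_T-g\|_1\to0$ in probability. Moreover,

$$\int|g_T|(1+|\widehat m|)=O_P(1).$$

For the first two terms this follows from $\int\widehat v\,\omega=O_P(1)$, and for the last from $|\widehat m|\le T^\delta$.

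*(iv) Expansion of the stationary density.* Telescoping gives

$$N(\pi^*-\pi)=\sum_{t\ge0}g_TP^{*t}.$$

Since $\int g_T=0$, Theorem 3.1 bounds the $L^1$ norm of the $t$-th term by $O_P(1)\rho^t$, uniformly in $t$. For fixed $t$, this term converges to $gP^t$ in probability. This follows from Theorem 2.1(ii), applied along subsequences as above, because $\eta_T\Rightarrow\varepsilon_1$. The asserted convergence follows.

Finally, $\pi_1-\pi_1P=g$, so $\pi_1=0$ if and only if $g=0$. Let $\phi$ be the characteristic function of $\varepsilon_1$. The Fourier transform of $g$ is

$$-\xi\,\{\phi'(\xi)+\sigma^2\xi\phi(\xi)\}\,Ee^{i\xi m(X_0)}.$$

It vanishes for normal innovations. Conversely, if it vanishes, then $\phi(\xi)=e^{-\sigma^2\xi^2/2}$ near zero. So $\varepsilon_1$ has normal moments and is normal. $\square$

**Proof of Corollary 4.1.** Put $F_2(x_0,x_1)=m_o(x_0)^2$. By the definition of $\theta^*$,

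$$\sqrt T(\widehat\theta^*-\theta^*)=\frac{S_T^*(F)-(\theta^*-\widetilde\theta)S_T^*(F_2)}{E^*F_2+T^{-1/2}S_T^*(F_2)}.$$

Theorem 3.2 gives $\theta^*\to\widetilde\theta$, and the limit law follows from Slutsky's lemma. The same calculation applies to the original process. In case (a) the original and the companion process have the same law. In case (b) both are linear autoregressions with coefficient $\theta$ and centered i.i.d. innovations, so both limits are $\mathcal N(0,1-\theta^2)$. $\square$
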